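# Sharp Discretization Errors for the Convex Mumford-Shah Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pock, Cremers, Bischof and Chambolle solve a convex relaxation of the Mumford-Shah functional on a grid with $N\times N$ pixels and $M$ levels. We determine how accurately this grid reproduces the optimal value, and how much better it can do. For images of bounded variation, their scheme has error $O(N^{-2/3}+M^{-1})$. A difference formula of order $p$ in the label direction improves the second term to $M^{-2p/(p+1)}$. Two explicit images show that these rates are sharp when the data weight is large compared with the length weight. Cosine differentiation achieves $O(N^{-1}+M^{-2})$, which is optimal among schemes of the same form that use pixel means and $M$ labels. Finally, the sublabel-accurate discretization of Möllenhoff and Cremers has a label error of exact order $1/M$ on every Lipschitz image of one variable whose minimizer has a jump.

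## 1. Introduction

Let $\Omega=(0,1)^2$ and let $f:\Omega\to[0,1]$ be an image. The model of Mumford and Shah [10] assigns to a piecewise smooth function $u$ with jump set $S_u$ the energy

$$E(u)=\lambda\int_\Omega (u-f)^2dx+\int_{\Omega\setminus S_u}|\nabla u|^2dx+\nu\,\mathcal H^1(S_u).\tag{1}$$

Pock et al. [11] lift (1) to a convex problem in three dimensions, discretize it by forward differences, and prove that their primal-dual iteration solves the discrete problem. They report good results with only 32 levels, but do not estimate the distance between the discrete and the continuous problem. Refining the grid is expensive, because there are about $N^2M^2/2$ non-local constraints. We therefore ask what accuracy a given grid provides.

### 1.1. Related Work

The relaxation is due to Alberti, Bouchitté and Dal Maso [1]. It is exact in one dimension [5] and can have a gap in the plane [4]. We study a different error, the one between the relaxation and its discretizations.

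The closest work on labels is that of Möllenhoff and Cremers [9]. They observe a label bias in [11] and propose a sublabel-accurate scheme, which in their experiments is exact for quadratic smoothing without jumps. We know of no convergence rate for either scheme. For Markov random fields on a fixed graph, piecewise polynomial dual variables are analyzed in [2].

The closest work on pixels concerns total variation denoising. The general energy estimates known to us for forward differences have order $N^{-1/2}$ for bounded data of bounded variation [13]. Caillaud and Chambolle [3] discovered the rate $N^{-2/3}$ in a model problem with one diagonal edge. Section 4.2 carries their effect over to a curved Mumford-Shah edge.

Our upper bounds smooth subsolutions of a convex Hamilton-Jacobi inequality. This idea is familiar from Krylov's work [7], and a related dual analysis of optimal transport appears in [6]. Jackson kernels are used to obtain quadratic rates in polynomial optimization [8], and we use them in the same way.

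### 1.2. Contribution

We prove the following worst-case orders for the error in the optimal value. They refer to images of total variation at most one, with $\lambda$ sufficiently large in terms of $\nu$.

| Scheme | Pixel error | Label error |
|---|---|---|
| Forward differences [11] | $N^{-2/3}$ | $M^{-1}$ |
| Sublabel-accurate [9] | (space kept continuous) | $M^{-1}$ |
| Central difference in the labels | $N^{-2/3}$ | $M^{-4/3}$ |
| Order $p$ in the labels | $N^{-2/3}$ | $M^{-2p/(p+1)}$ |
| Cosine differentiation | $N^{-1}$ | $M^{-2}$ |

Each entry comes with matching upper and lower bounds. To guarantee accuracy $\varepsilon$, the scheme of [11] thus needs on the order of $\varepsilon^{-5}$ non-local constraints, while $\varepsilon^{-3}$ suffice for the last scheme. Sublabel accuracy does not improve the worst-case order, but averaging two neighboring dual variables does.

## 2. The Convex Relaxation and Its Potentials

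Put $g(x,t)=\lambda(t-f(x))^2$. The relaxation replaces the subgraph of $u$ by a function $v:\Omega\times\mathbb R\to[0,1]$ that equals $1$ for $t<0$ and $0$ for $t>1$. It minimizes the largest flux $\int\varphi\cdot Dv$ among fields with

$$\varphi^t\ge\tfrac14|\varphi^x|^2-g,\qquad \Big|\int_{t_1}^{t_2}\varphi^x\,dt\Big|\le\nu .$$

If this energy is finite, $\rho_x=-\partial_tv(x,\cdot)$ is a probability measure on $[0,1]$. Introduce the potential $\Phi=\int_0^t\varphi^x$, take $\varphi^t$ as small as possible, and integrate by parts. The flux becomes $\iint H[\Phi]\,d\rho_x\,dx$, where

$$H[\Phi]=-\operatorname{div}_x\Phi-\tfrac14|\partial_t\Phi|^2+g .$$

For discontinuous $f$, this expression defines the data term. We call $\Phi\in C^1(\overline\Omega\times[0,1];\mathbb R^2)$ *admissible* if it vanishes for $x$ near $\partial\Omega$ and

$$|\Phi(x,t)-\Phi(x,t')|\le\nu\quad\text{for all }x,t,t'.\tag{2}$$

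The families $(\rho_x)$ form a weakly-* compact convex set. The flux is continuous and affine in $\rho$, and concave in $\Phi$. By the minimax theorem [12], the relaxed minimum is

$$E^*=\sup_\Phi L(\Phi),\qquad L(\Phi)=\int_\Omega \ell(x)\,dx,\qquad \ell(x)=\min_{t\in[0,1]}H[\Phi](x,t).\tag{3}$$

We may also use Lipschitz potentials that satisfy (2) and have zero normal component on $\partial\Omega$, reading the minimum as an essential infimum. Indeed, multiplication by cutoffs $\chi(x_1)\chi(x_2)$ changes $H$ by a bounded amount on an arbitrarily small set. We can then extend $\Phi$ constantly in $t$ and mollify. By concavity, this loses nothing in the limit.

The first lemma is the calibration inequality of [1] with its remainder kept.

**Lemma 1.** *Let $u:\Omega\to[0,1]$ be piecewise $C^1$ with a smooth jump set, and let $\Phi$ be admissible. Then*

$$E(u)-L(\Phi)\ge\int_\Omega \Big(H[\Phi](x,u)-\ell(x)+\big|\nabla u-\tfrac12\partial_t\Phi(x,u)\big|^2\Big)dx.\tag{4}$$

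*In particular $E^*\le E(u)$.*

*Proof.* The divergence theorem for $\Phi(x,u(x))$ and (2) give

$$-\int(\operatorname{div}_x\Phi)(x,u)\,dx\le\int\partial_t\Phi(x,u)\cdot\nabla u\,dx+\nu\mathcal H^1(S_u).$$

Complete the square. □

The same proof applies to continuous potentials that are piecewise affine in $t$, with one-sided derivatives at the nodes. The next fact is due to Chambolle [5]. We include a proof for the form (3).

**Lemma 2.** *If $f$ depends only on $x_1$, then $E^*$ equals the minimum $E_{1D}$ of the one-dimensional Mumford-Shah functional.*

*Proof.* Lemma 1 gives $E^*\le E_{1D}$. Let $V(y,t)$ be the least energy on $[0,y]$ of a function ending at the value $t$. A final jump is allowed at cost $\nu$. Then $V(0,\cdot)=0$, and $V(y,\cdot)$ has oscillation at most $\nu$.

Adding constants to competitors shows that $V$ is $3\lambda$-Lipschitz in $t$. Constant continuation gives $V(y+s,t)\le V(y,t)+\lambda s$. Conversely, restrict a competitor from $[0,y+s]$ to $[0,y]$. If it jumps in $(y,y+s]$, replace that part by a final jump. Otherwise add the constant $d$ that restores the end value, and use $3\lambda|d|\le d^2/s+9\lambda^2s/4$. Hence $V$ is Lipschitz.

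Continuing competitors linearly and optimizing the slope gives $\partial_yV+\frac14(\partial_tV)^2\le g$ almost everywhere. The same holds for $W=\min(V,E_{1D})$, which equals $E_{1D}$ at $y=1$. The potential $(W-x_1E_{1D})e_1$ therefore has $H\ge E_{1D}$. □

## 3. Numerical Schemes

### 3.1. Discrete Setting

Let $h=1/N$ and $\Delta=1/M$, and let $f^h(P)$ be the mean of $f$ on the pixel $P$. Given labels $t_k\in[0,1]$, a linear discrete divergence $\operatorname{div}_h$ and a linear label derivative $\partial$, we consider the value

$$E_{N,M}=\sup_{|\Phi_k-\Phi_l|\le\nu}\ h^2\sum_P\min_k\Big(-\operatorname{div}_h\Phi_k-\tfrac14|(\partial\Phi)_k|^2+\lambda(t_k-f^h)^2\Big)(P).\tag{5}$$

The scheme (16)–(18) of [11], with its grid widths restored, has this form. Its unknowns are $v_k,\varphi_k$ for $1\le k\le M$, with $v_1=1$ and $v_M=0$. Put $\rho_k=v_k-v_{k+1}$ and $\Phi_k=\Delta\sum_{l\le k}\varphi^x_l$. Summation by parts turns its objective into

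$$h^2\sum_{P,k}(-\operatorname{div}_h\Phi_k-\varphi_k^t)\rho_k .$$

The argument for (3) now gives (5), with labels $t_k=k\Delta$ for $1\le k\le M-1$ and with $(\partial\Phi)_k=(\Phi_k-\Phi_{k-1})/\Delta$. The divergence is

$$\operatorname{div}_h\Phi(i,j)=\frac{\Phi^1(i,j)-\Phi^1(i-1,j)+\Phi^2(i,j)-\Phi^2(i,j-1)}{h},\tag{6}$$

where $\Phi^1=0$ for $i\in\{0,N\}$ and $\Phi^2=0$ for $j\in\{0,N\}$.

We measure worst-case errors over the class

$$\mathcal F=\{f:\ 0\le f\le1,\ |Df|(\Omega)\le1\}.$$

Another bound on the variation only changes the constants in the upper estimates.

### 3.2. Finite Differences

Keep the divergence (6) and the labels $k\Delta$, and let

$$(\partial\Phi)_k=\frac1\Delta\sum_{|l|\le r}a_l\Phi_{k+l},$$

with unknowns $\Phi_k$ for $1-r\le k\le M-1+r$. The formula has *order* $p\ge1$ if it is exact for polynomials of degree $p$ and

$$m=\frac1{(p+1)!}\sum_l a_l\,l^{p+1}\ne0 .$$

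The scheme of [11] has $p=1$. Replacing $\varphi^x_k$ by $(\varphi_k^x+\varphi^x_{k+1})/2$ in its parabola constraint gives $p=2$.

Let $E_M$ be the value obtained by discretizing only the labels. In this problem the $\Phi_k$ belong to $C_c^1(\Omega;\mathbb R^2)$, and (5) uses $\operatorname{div}$, $f$ and an integral over $\Omega$.

**Theorem 1.** *Fix a difference formula of order $p$.*

*(a) There is a constant $C$, depending only on the formula, such that for all $\lambda,\nu>0$*

$$|E_M-E^*|\le C\lambda M^{-2p/(p+1)}\quad\text{for every measurable }f:\Omega\to[0,1],\tag{7}$$

$$|E_{N,M}-E_M|\le C\lambda N^{-2/3}\quad\text{for every }f\in\mathcal F.\tag{8}$$

*(b) For every $\nu>0$ there is $\lambda_0(\nu)$ with the following property. If $\lambda\ge\lambda_0(\nu)$, there is $c>0$ such that, whenever $N$ and $M$ are both sufficiently large,*

$$\sup_{f\in\mathcal F}\,(E_{N,M}-E^*)\ge c\,\big(N^{-2/3}+M^{-2p/(p+1)}\big).$$

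No relation between $N$ and $M$ is assumed. In particular, no fixed difference formula reaches second order in the labels.

### 3.3. An Optimal Scheme

Values at the $n$ midpoints $(i-\frac12)/n$ determine a cosine polynomial $\sum_{0\le j<n}c_j\cos\pi js$. Let $D_n$ be the matrix that returns its derivative at these points. The *cosine scheme* is (5) with

$$t_k=(k-\tfrac12)\Delta\quad(1\le k\le M),\qquad \partial=D_M,\qquad \operatorname{div}_h\Phi=-D_N^T\Phi^1-D_N^T\Phi^2 .$$

The last two matrices act along $x_1$ and $x_2$, respectively. All three can be applied by fast cosine and sine transforms.

**Theorem 2.** *Let $\lambda,\nu>0$.*

*(a) For $f\in\mathcal F$, the cosine scheme satisfies $|E_{N,M}-E^*|\le C\lambda(N^{-1}+M^{-2})$ with an absolute constant $C$.*

*(b) Consider any scheme of the form (5) with at most $M$ labels, whose labels and operators do not depend on $f$. For $N\ge N_0(\lambda,\nu)$,*

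$$\sup_{f\in\mathcal F}|E_{N,M}-E^*|\ge\frac{\lambda}{44}\big(N^{-1}+M^{-2}\big).$$

### 3.4. Sublabel Accuracy

The scheme of [9] is not of the form (5), because it imposes the parabola constraint at every $t\in[0,1]$. On $M$ equal label cells, it takes $\varphi^x$ piecewise constant and $\varphi^t$ continuous and piecewise affine. We keep $x$ continuous, as in the derivation in [9].

The potential $\Phi$ is then continuous and piecewise affine in $t$. So is the best choice $\varphi^t=-\operatorname{div}_x\Phi-\ell(x)$. Hence the value $E_M^{\rm sub}$ is the supremum (3) restricted to such potentials.

**Theorem 3.** *Let $\lambda,\nu>0$ and let $f:\Omega\to[0,1]$ be measurable.*

*(a) We have $0\le E^*-E_M^{\rm sub}\le C\lambda/M$ with an absolute constant $C$.*

*(b) Suppose that $f$ is Lipschitz and depends only on $x_1$, and that the one-dimensional Mumford-Shah functional has a minimizer with a jump. Then there is $c=c(f,\lambda,\nu)>0$ with $E^*-E_M^{\rm sub}\ge c/M$ for all large $M$.*

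For example, (b) applies to a sufficiently steep ramp from $0$ to $1$ at $x_1=\frac12$ if $\sqrt\lambda\tanh(\sqrt\lambda/2)>2\nu$. As the ramp steepens, the least energy without jumps tends to half the left-hand side, while the cost of a single jump tends to $\nu$. By (7), central differences give an asymptotically more accurate value on every image covered by (b).

The lower bounds of the three theorems are proved in Section 4, and the upper bounds in Appendix A.

## 4. Examples

### 4.1. A Smooth Image

We first show that (7) is sharp for all $\lambda,\nu>0$. Primes on $u$ and $\zeta$ denote derivatives in $x_1$. Let

$$u=\tfrac12+A\cos\pi x_1,\qquad f=u-u''/\lambda,$$

where $0<A\le\nu/8$ is small enough that $f\in\mathcal F$. The potential $2tu'e_1$ has

$$H=\ell_0+\lambda(t-u)^2,\qquad \ell_0=-2uu''-u'^2+\lambda(u-f)^2,\qquad\int_\Omega\ell_0\,dx=E(u).$$

We perturb it near the graph of $u$ so that the truncation error of $\partial$ raises its value. Set

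$$\eta=\Delta^{1/(p+1)},\qquad\sigma=\Delta/\eta=\eta^p.\tag{9}$$

Choose $\gamma\in C_c^\infty(\mathbb R)$ equal to $s^{p+1}/(p+1)!$ near $0$. With $\zeta=-mu'$, $s_k=(t_k-u)/\sigma$ and a constant $\theta>0$, put

$$\Phi_k=\big(2t_ku'+\theta\sigma^2\zeta\,\gamma(s_k)\big)e_1 .$$

Its normal component vanishes on $\partial\Omega$. Its differences are at most $2\pi A(1+2r\Delta)+O(\sigma^2)$, which is below $\nu$ for large $M$. Differentiation and Taylor expansion give

$$\operatorname{div}\Phi_k=2t_ku''+\theta\sigma^2\zeta'\gamma-\theta\sigma\zeta u'\gamma',$$

$$(\partial\Phi)_k=\Big(2u'+\theta\sigma\zeta\big(\gamma'+m\sigma\gamma^{(p+1)}+O(\sigma\eta)\big)\Big)e_1,$$

with $\gamma$ and its derivatives evaluated at $s_k$. The terms of order $\sigma$ cancel in $H$, leaving

$$H=\ell_0+\sigma^2\Big(\lambda s_k^2+\theta\zeta^2\gamma^{(p+1)}-\theta\zeta'\gamma-\tfrac14\theta^2\zeta^2\gamma'^2+O(\eta)\Big).$$

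On all of $\mathbb R$ we have $|\gamma|+\gamma'^2+|\gamma^{(p+1)}-1|\le Cs^2$. For a small $\theta$, independent of $M$, it follows that $H\ge\ell_0+\sigma^2(\theta\zeta^2-C\eta)$ at every label. Thus, for large $M$,

$$E_M\ge E(u)+c\sigma^2\ge E^*+cM^{-2p/(p+1)}.\tag{10}$$

### 4.2. A Disc

Let $B$ be the disc of radius $\frac14$ in the center of $\Omega$. Let $f=\frac34$ on $B$ and $f=\frac14$ elsewhere. Then $f\in\mathcal F$ and $E^*\le E(f)=\nu\pi/2$.

For a smooth field $Z$, let $Z^h(P)$ consist of the mean of $Z_1$ over the right side of $P$ and the mean of $Z_2$ over its upper side. Then $\operatorname{div}_hZ^h$ is the pixel mean of $\operatorname{div}Z$. Since the two components are read at different places, a tangential shear can conceal a normal component larger than one.

Let $d$ be the signed distance to $\partial B$, positive outside. Put

$$n=\nabla d,\qquad\tau=(-n_2,n_1),\qquad\kappa=n_1^2\tau_1+n_2^2\tau_2=n_1n_2(n_2-n_1),$$

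$$\eta=h^{1/3},\qquad\delta=h^{2/3}.$$

Fix a cutoff $0\le\chi\le1$ in $C_c^\infty(-\frac18,\frac18)$ that equals $1$ near $0$. Fix $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=0$ and $\beta'(0)=1$. With $\beta$ and $\beta'$ evaluated at $d/\delta$, define

$$Z=\Big(\chi(d)+\tfrac12\eta^2\kappa^2(\beta'-\beta^2)\Big)n-\eta\kappa\beta\,\tau .$$

We have $\nabla Z=O(\eta/\delta)$ and $\nabla^2Z=O(\eta/\delta^2)$. We also have $\operatorname{div}Z=O(1)$, because $\tau\cdot\nabla d=0$ and $\eta^2=\delta$. Expansion at the center of a pixel gives

$$|Z^h|^2=|Z|^2+h(Z_1\partial_1Z_1+Z_2\partial_2Z_2)+O(h).$$

If the center has $|d|\ge\delta$, this is at most $1+O(h)$. If it has $|d|<\delta$, then

$$|Z|^2=1+\eta^2\kappa^2\beta'+O(h),\qquad h(Z_1\partial_1Z_1+Z_2\partial_2Z_2)=-\eta^2\kappa^2\beta'+O(h).$$

So $|Z^h|\le1+Ch$ everywhere. On the other hand, the flux of $Z$ through $\partial B$ is $\frac\pi2+\frac12\eta^2\int_{\partial B}\kappa^2$. After dividing $Z$ by $1+Ch$, we have for large $N$

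$$|Z^h|\le1,\qquad|\operatorname{div}Z|\le C,\qquad\int_B\operatorname{div}Z\,dx\ge\frac\pi2+ch^{2/3}.$$

Choose a smooth $S:\mathbb R\to[0,1]$ equal to $0$ below $0.4$ and to $1$ above $0.6$. Put $\Phi_k=-\nu S(t_k)Z^h$, which satisfies the constraint in (5). For large $M$, the label derivative of $S$ is bounded by $\|S'\|_\infty+1$ and vanishes at labels within $0.1$ of $\frac14$ or $\frac34$.

Consider a pixel that does not meet $\partial B$. If $|t_k-f^h|\le0.1$, the expression minimized in (5) is at least $\nu\mathbf 1_B\operatorname{div}_hZ^h$. At the other labels it is at least $\lambda/100-C(\nu+\nu^2)$, which is larger once $\lambda\ge\lambda_0(\nu)$. The remaining $O(N)$ pixels contribute at least $-C(\nu+\nu^2)h$ in total. Therefore

$$E_{N,M}\ge\nu\int_B\operatorname{div}Z\,dx-O(h)\ge E^*+cN^{-2/3},\tag{11}$$

uniformly in large $M$.

By (8), (10) and (11), the supremum in Theorem 1(b) is at least

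$$\max\big(cM^{-2p/(p+1)}-C\lambda N^{-2/3},\ cN^{-2/3}\big).$$

A suitable convex combination of the two terms proves Theorem 1(b). □

### 4.3. Images That the Grid Cannot Resolve

We prove Theorem 2(b). Some constant image has distance at least $1/(2M)$ from every label. For this image $E^*=0$, while $\Phi=0$ gives $E_{N,M}\ge\lambda/(4M^2)$.

Next let $f$ equal $\frac34$ for $x_1<h/2$, $\frac14$ for $h/2<x_1<h$, and $\frac12$ elsewhere. It belongs to $\mathcal F$ and has the same pixel means as the constant image $\frac12$, for which $E^*=0$. Put

$$F(x_1)=\int_0^{x_1}(f-\tfrac12),\qquad \Phi=-2\lambda(t-\tfrac12)F\,e_1 .$$

The function $F$ is supported in $[0,h]$ and satisfies $|F|\le h/8$, so (2) holds for large $N$. Moreover,

$$H[\Phi]=\lambda(t-\tfrac12)^2+\lambda(f-\tfrac12)^2-\lambda^2F^2 .$$

Hence $E^*\ge\lambda h/16-\lambda^2h^3/64$ for this image. The scheme returns the same value for both images, so for large $N$ it errs by at least $\lambda/(40N)$ on one of them. Together, the two bounds give the claim. □

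### 4.4. A Straight Edge

We prove Theorem 3(b). Let $u$ be a one-dimensional minimizer with a jump at $z$. By Lemma 2, $E(u)=E^*$. We move the jump slightly and tilt $u$ next to it, and show that piecewise affine potentials cannot charge for the tilt.

**The competitors.** The left and right branches $u^\mp$ solve $u''=\lambda(u-f)$. Extend them across $z$ by this equation. The usual first variations give

$$(u^\pm)'(z)=0,\qquad|u^-(z)-f(z)|=|u^+(z)-f(z)|.$$

Since the traces differ, both differ from $f(z)$. In particular $b=(u^-)''(z)\ne0$. Both traces lie in $(0,1)$, since otherwise the differential equation would drive $u$ out of $[0,1]$.

Let $\psi(y)=A(y-z+w)/w$, with $A$ and $w$ chosen below. For small $s$, let $u_s$ equal $u^-+s\psi$ on $(z-w,z+s)$, $u^+$ on $(z+s,z+w)$, and $u$ elsewhere.

The difference between the energy densities of $u^-$ and $u^+$ is Lipschitz and vanishes at $z$. Moving the jump therefore costs at most $C_0s^2$, with $C_0$ independent of $A$ and $w$. The term linear in $\psi$ integrates by parts to $2s\,((u^-)'\psi)(z+s)$. Thus

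$$E(u_s)-E(u)\le s^2\big(C_0+2bA+\lambda A^2w/3+A^2/w+o(1)\big).$$

Choose $A$ with $C_0+2bA=-3$. Then choose $w$ so small that $\lambda A^2w\le3$, that $u'\neq0$ on $[z-w,z)$, and that on $[z-w,z+w]$ there is no other jump and $0<u^\pm<1$. For small $s$, the function $u_s$ takes values in $[0,1]$ and

$$E(u_s)\le E^*+s^2\big(A^2/w-2+o(1)\big).\tag{12}$$

Let $J=[z-w+\mu,z-\mu]$, with $\mu>0$ so small that $\int_J\psi'^2\ge A^2/w-1$. Both $|u'|$ and $|\psi|$ are bounded away from zero on $J$. Put

$$\varepsilon^2=\Delta\min_J\frac{|u'|}{12|\psi\psi'|}.\tag{13}$$

**A pointwise estimate.** Let $\Phi$ be any potential of the sublabel scheme, and fix $x$ with $x_1\in J$. Set

$$q(s)=\tfrac12|\partial_t\Phi(x,u+s\psi)|,\qquad\varepsilon'=\varepsilon-\Delta/|\psi|=\varepsilon(1-o(1)).$$

Let $\omega$ be the oscillation of $q^2$ on $[-\varepsilon',\varepsilon']$. Every label cell met by $u+s\psi$ for $|s|\le\varepsilon'$ is traversed completely for $|s|\le\varepsilon$.

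On each cell, $H-\ell$ is a nonnegative quadratic polynomial in $t$. By Simpson's rule, its integral is at least $\Delta/6$ times the sum of its two end values. At a node, the jump of $H$ has the same size as the jump of $q^2$. Summing over the cells gives

$$\int_{-\varepsilon}^{\varepsilon}\big(H[\Phi](x,u_s)-\ell(x)\big)ds\ge\frac{\Delta\,\omega}{6|\psi|}.\tag{14}$$

For large $M$ we have $|\nabla u_s|=|u'|\pm s\psi'\ge|u'|/2$, where the sign is that of $u'$. Put $\bar q=\max(q,|u'|/2)$. Its oscillation on $[-\varepsilon',\varepsilon']$ is at most $\omega/|u'|$, and

$$\big|\nabla u_s-\tfrac12\partial_t\Phi\big|^2\ge(|u'|\pm s\psi'-\bar q)^2\ge s^2\psi'^2\pm2s\psi'(|u'|-\bar q).$$

Integrating over $|s|\le\varepsilon'$ yields

$$\int_{-\varepsilon}^{\varepsilon}\big|\nabla u_s-\tfrac12\partial_t\Phi\big|^2ds\ge\tfrac23\varepsilon'^3\psi'^2-\frac{2|\psi'|\varepsilon^2\omega}{|u'|}.\tag{15}$$

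By (13), the right-hand sides of (14) and (15) add up to at least $\frac23\varepsilon'^3\psi'^2$, whatever the value of $\omega$.

**The gap.** Apply (4) to $u_s$, keep only the strip $x_1\in J$, and integrate over $|s|\le\varepsilon$. With (12) we obtain, uniformly in $\Phi$,

$$2\varepsilon\big(E^*-L(\Phi)\big)+\tfrac23\varepsilon^3\big(A^2/w-2+o(1)\big)\ge\tfrac23\varepsilon^3\big(A^2/w-1-o(1)\big).$$

Hence $E^*-E_M^{\rm sub}\ge(\frac13-o(1))\varepsilon^2$. Since $\varepsilon^2$ is a fixed multiple of $1/M$, Theorem 3(b) follows. □

## 5. Conclusion

For images of bounded variation and a sufficiently large data weight, the discretization of [11] has worst-case error of order $N^{-2/3}+M^{-1}$. Within the class (5), this can be improved to $N^{-1}+M^{-2}$ and no further. Neither a fixed difference formula nor the sublabel-accurate scheme reaches the label rate $M^{-2}$.

These results are asymptotic and concern optimal values. They do not compare running times, visual quality at small $M$, or the errors of thresholded images.

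## Appendix A

### A.1. Averaging Potentials

Each upper bound converts a potential for one problem, the source, into a potential for another, the target. A *point* of a problem is a pair of a location and a label. The symbols $\operatorname{div}$, $\partial$, $g$, $H$, $\ell$ and $L$ refer to the problem at hand.

All optimal values lie in $[0,\lambda]$. For the lower bound take $\Phi=0$. For the upper bound fix one label and use that the divergence has mean zero.

**Lemma 3.** *Let $\Phi$ be a source potential and $\tilde\Phi$ a target potential. Suppose that for a target point $\xi$ there is a nonnegative measure $\pi_\xi$ on the source points with*

$$\operatorname{div}\tilde\Phi(\xi)=\int\operatorname{div}\Phi\,d\pi_\xi,\qquad|\partial\tilde\Phi(\xi)|^2\le(1+\varepsilon)\int|\partial\Phi|^2d\pi_\xi,$$

*where $\varepsilon\ge0$. Then*

$$(1+\varepsilon)\,H\Big[\frac{\tilde\Phi}{1+\varepsilon}\Big](\xi)\ge\int H[\Phi]\,d\pi_\xi+g(\xi)-\int g\,d\pi_\xi .$$

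*Proof.* The left-hand side equals $-\operatorname{div}\tilde\Phi-|\partial\tilde\Phi|^2/(4+4\varepsilon)+(1+\varepsilon)g$. Insert the assumptions and use $g\ge0$. □

To check the second assumption, we use the Cauchy-Schwarz inequality in the form

$$\Big|\int\kappa z\Big|^2\le\Big(2\int\kappa-\int w+\int\frac{(\kappa-w)^2}{w}\Big)\int w|z|^2\qquad(w>0).\tag{16}$$

If $\kappa$ and $w$ have unit mass, their discrepancy enters only quadratically. The sharp exponents come from this fact.

### A.2. Labels

We prove (7). We may assume that $M$ is large. Take $\eta$ and $\sigma$ from (9). For an even probability density $G$ with distribution function $\mathcal G$, put

$$K(s)=\frac1\eta\sum_la_l\,\mathcal G(s+l\eta).$$

Since $\sum a_l=0$ and $\sum la_l=1$, we have $\int K=1$. Taylor's formula gives

$$|K(s)-G(s)|\le C\eta^p\sup_{|s'-s|\le r\eta}|G^{(p)}(s')|.\tag{17}$$

**From continuous to discrete labels.** Take $G(s)=1/(\pi\cosh s)$. Then (17) gives $|K-G|\le C\sigma G$. Write $G_\sigma=\sigma^{-1}G(\cdot/\sigma)$, and define $K_\sigma$ likewise.

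Extend an admissible $\Phi$ constantly beyond $t=0$ and $t=1$. The inequality $H[\Phi]\ge\ell$ then holds for almost every real $t$. Put $\tilde\Phi_k=(G_\sigma*\Phi)(t_k)$. This preserves (2), and

$$(\partial\tilde\Phi)_k=(K_\sigma*\partial_t\Phi)(t_k).$$

By (16), Lemma 3 applies with $\pi_k=G_\sigma(t_k-t)\,dt$ and $\varepsilon=C\sigma^2$. This measure has mean $t_k$ and variance $O(\sigma^2)$. Hence

$$(1+C\sigma^2)E_M\ge E^*-C\lambda\sigma^2.\tag{18}$$

**From discrete to continuous labels.** Now take $G(s)=c\,(1-s^2)_+^{q}$ with $q=3p+3$, so that $\eta^q=\Delta^3$. By (17),

$$|K-G|\le C\eta^p\big((1-s^2)_++\eta\big)^{q-p}.$$

Using $q\ge2p$ for the first estimate and Young's inequality for the second, we get

$$(K-G)^2\le C\sigma^2(G+\Delta^3),\qquad|K-G|\le\tfrac12G+C\Delta^3.\tag{19}$$

For $t\in[3\sigma,1-3\sigma]$ and $1\le k\le M-1$, set

$$s_k=\frac{t-t_k}{\sigma},\qquad\kappa_k=\eta G(s_k),\qquad w_k=\eta K(s_k)+\Delta^3 .$$

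Both $G$ and $K$ vanish outside $[-2,2]$, so sums of their samples may be extended to all $k\in\mathbb Z$. By (19), $w_k\ge\frac12(\kappa_k+\Delta^3)>0$.

The sum $\sum_{k\in\mathbb Z}\eta K(s_k)$ has derivative zero in $t$, because $\sum a_l=0$. Its mean over a period is $\int K=1$. Thus $\sum w_k=1+\theta$ with $\theta=(M-1)\Delta^3\le\sigma^2$. Since $G\in C_c^{2p}$, Poisson summation gives

$$\sum\kappa_k=1+O(\sigma^2),\qquad\sum s_k\kappa_k=O(\sigma^2).$$

Only $O(1/\eta)$ samples of $K$ and $G$ are nonzero. Therefore (19) also gives

$$\sum|\eta K(s_k)-\kappa_k|\le C\sigma,\qquad\sum\frac{(\kappa_k-w_k)^2}{w_k}\le C\sigma^2 .$$

Given a potential $(\Phi_k)$, put $\pi_t(k)=w_k/(1+\theta)$ and $\tilde\Phi(x,t)=\sum_k\pi_t(k)\Phi_k(x)$. This is a convex combination, so (2) holds. Differentiation and a shift of the index give the exact identity

$$\partial_t\tilde\Phi=\frac1{1+\theta}\sum_k\kappa_k(\partial\Phi)_k .$$

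By (16), Lemma 3 applies with $\varepsilon=C\sigma^2$. The estimates above show that the first and second moments of $t_k-t$ under $\pi_t$ are $O(\sigma^2)$. Hence $\int g\,d\pi_t\le g(x,t)+C\lambda\sigma^2$.

To cover all $t\in[0,1]$, compose with a $C^1$ map $T:[0,1]\to[3\sigma,1-3\sigma]$ that has $0\le T'\le1$ and is the identity on $[4\sigma,1-4\sigma]$. This does not increase $|\partial_t\tilde\Phi|$. Also $(T(t)-f)^2\le(t-f)^2+16\sigma^2$, because $T(t)$ is either no farther from $f$ than $t$ is, or within $4\sigma$ of $f$.

We obtain (18) with $E_M$ and $E^*$ exchanged. As both values are at most $\lambda$, (7) follows. □

**Proof of Theorem 3(a).** Piecewise affine potentials are Lipschitz, so $E_M^{\rm sub}\le E^*$. For the other inequality, use the first construction with the backward difference, so that $\sigma=\eta=\sqrt\Delta$. Interpolate both $\tilde\Phi_k$ and $\pi_k$ affinely in $t$.

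On the cell $[t_{k-1},t_k]$, the derivative of the potential is $(K_\sigma*\partial_t\Phi)(t_k)$. The interpolated measure has density $G_\sigma(t_k-\cdot)(1+O(\sigma))$, mean $t$ and variance $O(\sigma^2)$. Thus (16) and Lemma 3 give (18) with $E_M^{\rm sub}$ in place of $E_M$. □

### A.3. Pixels

We prove (8), and may assume that $N$ is large. Let $\eta=h^{1/3}$ and $\delta=h^{2/3}$. Let

$$G(y)=c\,\delta^{-2}(1-|y|/\delta)_+^6$$

be a probability density on $\mathbb R^2$.

To make room for smoothing we rescale. If $\Phi$ is admissible on a square and $\mu\le1$, then $\mu\Phi(\cdot/\mu)$ is admissible on the shrunken square. Its value for the rescaled image is at least $\mu^2L(\Phi)$. For $\mu=1-O(\delta)$, this costs $O(\lambda\delta)$.

We use two constructions. Each leads from a square $\Omega_1$ with image $f_1$ to a larger square $\Omega_2$ with image $f_2$, and source potentials are extended by zero.

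* *Continuous to discrete.* Rescale the source to $\Omega_1=(3\delta,1-3\delta)^2$. Take $\Omega_2=\Omega$, $f_2=f^h$ and $\tilde\Phi=(G*\Phi)^h$, using the side means of Section 4.2. Then $\operatorname{div}_h\tilde\Phi$ is the pixel mean of $G*\operatorname{div}\Phi$.
* *Discrete to continuous.* Regard $\Phi$ as piecewise constant on $\Omega_1=\Omega$, with $f_1=f^h$. Let $f_2$ be $f$ rescaled to $\Omega_2=(-3\delta,1+3\delta)^2$, and put $\tilde\Phi^i(x)=h^{-1}\int_0^h(G*\Phi^i)(x-se_i)\,ds$. Then $\operatorname{div}\tilde\Phi=G*\operatorname{div}_h\Phi$. At the end, rescale $\Omega_2$ to $\Omega$.

In both cases, label by label,

$$\operatorname{div}\tilde\Phi(x)=\int W_0(x,y)\operatorname{div}\Phi(y)\,dy,\qquad\tilde\Phi^i(x)=\int W_i(x,y)\Phi^i(y)\,dy\quad(i=1,2).$$

Each of the three kernels is an average of $G(x'-y)$ over points $x'$ with $|x'-x|\le2h$. Moreover, $\int_{\Omega_2}W_0(x,y)\,dx=1$ for $y\in\Omega_1$.

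Write $W_i=c\,\delta^{-2}b_i^6$ with $b_i\ge0$. Then $|b_i-b_0|\le4\eta$. Since $\eta^2=\delta$, this gives

$$(W_i-W_0)^2\le C\delta^{-4}\eta^2(b_0+\eta)^{10}\le C\delta^{-1}(W_0+\delta).$$

Apply (16) on the disc of radius $3\delta$ around $x$, with $\kappa=W_i$ and $w=W_0+\delta$. For every $z$ supported in $\overline\Omega_1$, we obtain

$$\Big|\int W_iz\,dy\Big|^2\le(1+C\delta)\int z^2d\pi_x,\qquad\pi_x=\big(W_0(x,y)+\delta\big)\mathbf 1_{\Omega_1}(y)\,dy.\tag{20}$$

The added constant $\delta$ does not change the integral of $\operatorname{div}\Phi$, which has mean zero. Applied to the components of $\partial\Phi$, (20) therefore verifies the assumptions of Lemma 3 with $\varepsilon=C\delta$. Applied to the components of $\Phi_k-\Phi_l$, it shows that $\tilde\Phi/(1+\varepsilon)$ satisfies (2), after enlarging $C$ if necessary.

We may assume $L(\Phi)\ge0$. Minimize the inequality of Lemma 3 over the labels and integrate over $\Omega_2$:

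$$(1+\varepsilon)L\Big(\frac{\tilde\Phi}{1+\varepsilon}\Big)\ge L(\Phi)-C\lambda\delta-2\lambda\int_{\Omega_2}\!\int_{\Omega_1}W_0(x,y)\,|f_1(y)-f_2(x)|\,dy\,dx .$$

Extend $f$ by reflection. Since $f\in\mathcal F$, both $f_1$ and $f_2$ are within $C\delta$ of this extension in $L^1$. So are its translates by vectors of length at most $3\delta$. The double integral is therefore $O(\delta)$, and (8) follows. □

### A.4. The Cosine Scheme

We prove Theorem 2(a). All trigonometric polynomials below have period $2$. The rule with the $2n$ nodes $\pm(i-\frac12)/n$ and weights $1/n$ integrates those of degree less than $2n$ exactly.

Apply this rule to the derivative of the product of a cosine polynomial of degree less than $N$ and a sine polynomial $\sum_{j=1}^Nb_j\sin\pi js$. It shows that $-D_N^T$ differentiates the sine interpolant.

Let $J_n$ be the Jackson kernel

$$J_n(s)=c_n\Big(\frac{\sin(\pi\lceil n/2\rceil s/2)}{\sin(\pi s/2)}\Big)^4,\qquad\int_{-1}^1J_n=1 .$$

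It is even, nonnegative and of degree less than $n$, and

$$J_n(s)\le Cn(1+n|s|)^{-4}\qquad(|s|\le1).\tag{21}$$

Extend potentials periodically by reflection, with $\Phi^i$ odd in $x_i$ and even in the other two variables. Extend the images, $g$ and $\ell$ evenly. These extensions preserve (2) and the inequality $H\ge\ell$.

Given a continuous potential, convolve it with $J_N(x_1)J_N(x_2)J_M(t)$ and sample it on the grid. The discrete derivatives of the result are exact.

Given a discrete potential, form the same convolution by the quadrature rule. The result is smooth and, by oddness, has zero normal component on $\partial\Omega$. The product of $J_n$ with an interpolant has degree less than $2n$. So the quadrature is exact, and each derivative can be moved from the kernel to the interpolant.

In both directions, $\tilde\Phi$, $\operatorname{div}\tilde\Phi$ and $\partial\tilde\Phi$ are thus averages of the source quantities against one probability measure. Hence (2) is preserved and Lemma 3 applies with $\varepsilon=0$. The averaging also preserves the mean of $\ell$.

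It remains to compare the data terms. Let $f_1$ and $f_2$ be the source and target images, so that one is $f$ and the other is $f^h$. Reflection onto $[0,1]$ is 1-Lipschitz and fixes $f_2(x)$. For $t\in[0,1]$ and $|s|\le1$, the source data term at $(y,t+s)$ is therefore at most

$$\lambda\Big((t-f_2(x))^2+\tfrac2\pi(t-f_2(x))\sin\pi s+C(1-\cos\pi s)+2|f_1(y)-f_2(x)|\Big).$$

Under the integral and under the quadrature rule alike, $\sin\pi s$ averages to zero and $1-\cos\pi s$ averages to $O(M^{-2})$.

For the last term, note that the majorant in (21) changes by a bounded factor when a pixel center is moved within its pixel. The total contribution of this term is therefore at most

$$C\lambda\int_{[-1,1]^2}\frac{N^2\,\|f(\cdot+z)-f\|_{L^1(\Omega)}}{(1+N|z_1|)^4(1+N|z_2|)^4}\,dz\le\frac{C\lambda}{N},$$

because $\|f(\cdot+z)-f\|_{L^1}\le C|z|$. Each of the two optimal values is thus at least the other minus $C\lambda(N^{-1}+M^{-2})$. □
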